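# Active Linear Regression Forces $\ell_p$ Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

In active linear regression, an algorithm knows $A\in\mathbb R^{n\times d}$, reads few entries of $b\in\mathbb R^n$, and must minimize $\|Ax-b\|$ up to a factor $1+\epsilon$. Musco, Musco, Woodruff, and Yasuda posed this problem for general norms and solved it for $\ell_p$ norms and a class of $M$-estimators. We show how far their results can be extended.

Our main result is an inverse theorem for arbitrary norms on $\mathbb R^n$. If $q$ adaptive queries suffice for $d=1$, then there is an exponent $p$ such that
$$\|u+z\|=(1\pm\tilde O(\sqrt\epsilon))\,(\|u\|^p+\|z\|^p)^{1/p}$$
for every $u$ and every $z$ whose support has weight at most $1$, under weights that depend on $u$ and sum to $O(q/\sqrt\epsilon)$. The error is optimal up to logarithms.

For symmetric norms we prove a converse, and so describe the query complexity of every such norm by two geometric parameters. We deduce that among symmetric norms on sequences, only the $\ell_p$ norms can be approximated arbitrarily well with $o(n)$ queries. Among convex symmetric losses, only increasing functions of $M$-estimators can. If the optimal cost is revealed in advance, the norm must be of Orlicz type.

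## 1 Introduction

We study regression when the design matrix is known but each label must be paid for. The following formulation is from Musco, Musco, Woodruff, and Yasuda [MMWY22].

**Problem 1.1.** Fix a norm $\|\cdot\|$ on $\mathbb R^n$. Given $A\in\mathbb R^{n\times d}$ and query access to the entries of $b\in\mathbb R^n$, output $\tilde x$ with $\|A\tilde x-b\|\le(1+\epsilon)\mathsf{OPT}$, where $\mathsf{OPT}=\min_x\|Ax-b\|$.

Let $Q(d,\epsilon)$ be the least number of queries with which a randomized adaptive algorithm solves every instance with probability at least $2/3$. Adding zero columns shows that $Q(d,\epsilon)\ge Q(1,\epsilon)$. We ask for which norms $Q$ can be much smaller than $n$.

### 1.1 Prior Work

**$\ell_p$ Norms.** Here $Q$ is bounded independently of $n$. It is $\Theta(d/\epsilon)$ for $p=2$ [CP19] and $\tilde\Theta(d/\epsilon^2)$ for $p=1$ [CD21, PPP21]. The work [MMWY22] covers all other finite $p$, and [WY23] sharpens its bound for $p>2$ to $\tilde\Theta(d^{p/2}/\epsilon^{p-1})$. Recent extensions add constraints [GKM+26] or link functions [ILTW26], while keeping an $\ell_p$ loss.

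No algorithm with few queries can estimate $\mathsf{OPT}$, since one unread label may dominate it [PPP21]. The analysis of [MMWY22, Section 3.2] overcomes this by showing that outliers add an almost constant amount to the $p$th power of the cost.

**Other Losses.** The same work gives active algorithms for $M$-estimators $\sum_iM(|y_i|)$ under growth and subadditivity conditions. For Orlicz norms it gives only subspace embeddings. Near-optimal sparsifiers for many $M$-estimators [JLLS24] and regression algorithms for Orlicz and symmetric norms [ALS+18, SWY+19] are known, but their regression guarantees use all of $b$. For streaming norm estimation, one geometric parameter describes the complexity of every symmetric norm [BBC+17]. We know of no published analogue for Problem 1.1.

**Characterizations of Additivity.** Bohnenblust [Boh40] proved that a lattice norm in dimension at least three is of $\ell_p$ type if the norm of a disjoint sum is determined by the norms of the summands. An asymptotic form of $\ell_p$ additivity is property $(m_p)$ of Kalton and Werner [KW95]. In utility theory, additive and implicitly additive representations are derived from separability axioms [Leo47, Gor68, CE89]. We draw on these ideas. What we add is that a query-efficient algorithm forces such axioms, quantitatively and in finite dimension.

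### 1.2 Our Contributions

Throughout, $c,C>0$ are absolute constants, $\epsilon$ is below a small absolute constant, and $\sigma=C\sqrt\epsilon\log^2(1/\epsilon)$. For weights $\pi\in\mathbb R^n_{\ge0}$ and a vector $z$, write $\pi(z)=\sum_{i:z_i\ne0}\pi_i$.

**Arbitrary Norms.** Our first result says that the behavior of outliers used in [MMWY22] is necessary. It makes no assumption on the norm.

**Theorem 1.2 (Main Result for Arbitrary Norms).** Let $\|\cdot\|$ be any norm on $\mathbb R^n$ and let $q=Q(1,\epsilon)$. There is $p\in[1,\infty]$ with the following property. For every $u\in\mathbb R^n$ there are weights $\pi$ of total $O(q/\sqrt\epsilon)$ such that
$$\|u+z\|=(1\pm\sigma)\,\big\|(\|u\|,\|z\|)\big\|_p\qquad\text{whenever }\pi(z)\le1.$$

For example, take the sum of an $\ell_1$ norm on half of the coordinates and an $\ell_2$ norm on the other half. If $q=o(n)$, the halves demand different values of $p$. So this norm needs $\Omega(n)$ queries for a small constant $\epsilon$.

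**Symmetric Norms.** A norm is *symmetric* if it is invariant under permutations and sign changes of the coordinates.

**Definition 1.3.** Fix a symmetric norm on $\mathbb R^n$ and $\eta\in(0,1]$.

- The *cube number* $m(\eta)$ is the largest number of disjointly supported vectors, each of norm at least $\eta$, whose sum has norm at most $1$.
- The *additivity length* $k(\eta)$ is the largest $k\in\{0,\dots,n\}$ for which some $p\in[1,\infty]$ satisfies $\|u+z\|=(1\pm\eta)\|(\|u\|,\|z\|)\|_p$ for all disjointly supported $u,z$ with $z$ being $k$-sparse.

**Theorem 1.4 (Main Result for Symmetric Norms).** Every symmetric norm on $\mathbb R^n$ satisfies
$$Q(1,\epsilon)\ge c\epsilon\left(m(9\sigma)+\frac n{k(9\sigma)+1}\right)$$
and
$$Q(d,\epsilon)\le C\,\frac{d\log(1/\epsilon)+\log\log n}{\epsilon^2}\,\log^2n\left(m(c\epsilon/d)+\frac n{k(c\epsilon)+1}\right).$$
The upper bound uses nonadaptive queries.

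The two bounds evaluate $k$ at roughly $\sqrt\epsilon$ and $\epsilon$. Section 5.3 gives examples showing that neither argument can be improved, apart from the logarithms in $\sigma$.

**Table 1.** Query complexity for fixed $d$ and $\epsilon$, with $9\le s\le n/4$. Tildes hide powers of $\log n$.

| Norm | Queries |
|---|---|
| Sum of the $s$ largest magnitudes | $\tilde\Theta(n/s)$ |
| $s$-support norm | $\tilde\Theta(n/s)$ |
| $\max\{\Vert y\Vert_\infty,\ \Vert y\Vert_1/s\}$ | $\tilde\Theta(s+n/s)$ |
| $\max\{\Vert y\Vert_2,\ \Vert y\Vert_1/\sqrt s\}$ | $\Theta(n)$ |

The second and fourth norms are within a factor $\sqrt2$ of each other [AFS12]. For $s=n/4$, one needs polylogarithmically many queries and the other linearly many. Section 5.2 gives a dichotomy for spectral risk measures.

**$\ell_p$ Norms, $M$-Estimators, and Orlicz Norms.** Each of the three classes of losses in [MMWY22] is singled out by active regression.

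A *sequence loss* is a convex, symmetric, nonnegative real function on finitely supported sequences that vanishes exactly at $0$. A *sequence norm* is a sequence loss that is a norm. Such a loss defines Problem 1.1 for every $n$. It has a *sublinear scheme* if $\liminf_{n\to\infty}Q(1,\epsilon)/n=0$ for every $\epsilon>0$. If it has none, then some fixed accuracy costs $\Omega(n)$ queries, already for $d=1$.

**Theorem 1.5 (Main Result for Sequence Losses).**

1. A sequence norm has a sublinear scheme if and only if it is a multiple of an $\ell_p$ norm with $1\le p<\infty$.
2. A sequence loss with a sublinear scheme equals $\Psi(\sum_iM(|y_i|))$ for a convex $M$ and a strictly increasing $\Psi$.
3. Suppose the algorithm is told $\mathsf{OPT}$. A sequence norm with a sublinear scheme then has unit ball $\{y:\sum_iG(|y_i|)\le1\}$, where $G:[0,\infty)\to[0,\infty]$ is nondecreasing, left-continuous, and zero exactly at $0$. Conversely, for every norm of this form, the upper bound of Theorem 1.4 holds in this model with $n/(k(c\epsilon)+1)$ replaced by $1$.

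An Orlicz norm with growth of degree $p$ has $m(\eta)=O(\eta^{-p})$. Unless it is a multiple of an $\ell_r$ norm, its query complexity is therefore $\Omega(n)$ at some fixed accuracy, and falls to $\mathrm{poly}(d,1/\epsilon,\log n)$ once $\mathsf{OPT}$ is revealed.

### 1.3 Technical Approach

**From Lines to the Sphere.** For $d=1$, the residuals $Ax-b$ form a line. An algorithm that is unlikely to read the support of $z$ must nearly minimize both $\|y\|$ and $\|y+z\|$ on that line. We use $O(1/\sqrt\epsilon)$ lines to walk between any two unit vectors. Each step increases $\|y+z\|$ by about $\epsilon$ plus a second difference of the norm. The second differences telescope, so $\|u+z\|$ depends on $u$ essentially only through $\|u\|$.

**Recovering the Exponent.** Exchanging the visible and hidden parts gives $\|u+z\|\approx F(\|u\|,\|z\|)$ for a single function $F$. Adding four random coordinate vectors in two different orders gives a functional equation for $F$. We show that its approximate solutions are close to $\ell_p$ norms.

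**Sampling and Trimming.** Our algorithm adapts the separation of outliers in [MMWY22]. It groups rows by importance, samples each group, and discards the largest sampled residuals. The discarded part is sparse and almost independent of $x$, so additivity lets us ignore it.

### 1.4 Conclusions and Future Directions

For symmetric norms, large cubes and the failure of $\ell_p$ additivity are the only obstacles to active regression. We have not optimized the dependence on $d$ or $\log n$, and we do not study running time. It remains open whether Theorem 1.2 has a converse without symmetry.

## 2 Preliminaries

We assume $n\ge\max\{d,16\}$. We write $a\pm b$ for a number in $[a-b,a+b]$, $u\oplus z$ for concatenation, and $\mathbf 1_l$ for the all-ones vector of length $l$. A scalar is identified with a vector of length one. Let $N_y(t)=|\{i:|y_i|>t\}|$.

**Fact 2.1.** If $\lambda\ge1$ and $N_y(t)\le\lambda N_{y'}(t)$ for all $t\ge0$, then $\|y\|\le\lambda\|y'\|$ in every symmetric norm.

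*Proof.* The sum of the $l$ largest magnitudes of $y$ is $\int_0^\infty\min\{l,N_y(t)\}\,dt$. For every $l$, this is at most the corresponding sum for $\lambda y'$. Ky Fan's dominance theorem states that these inequalities imply the conclusion. ∎

In particular, symmetric norms are monotone in the magnitudes of the entries. Also, zeroing the smallest $\theta$ fraction of the entries in a block of coordinates retains at least a $1-\theta$ fraction of the norm.

Our lower bounds use algorithms only through the following standard coupling.

**Lemma 2.2.** Fix a $q$-query algorithm and an input $(A,b)$. Let $\pi_i$ be the probability that it reads $b_i$, so that $\sum_i\pi_i\le q$. Suppose $b'$ and $b''$ agree with $b$ outside a set of $\pi$-weight at most $1/4$. Then some $x$ is a $(1+\epsilon)$-approximate solution for both $(A,b')$ and $(A,b'')$.

This also holds for algorithms that are told $\mathsf{OPT}$, provided $(A,b')$ and $(A,b'')$ have the same optimal cost and $\pi$ is defined by supplying that value.

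*Proof.* Use the same random bits on all three inputs, stopping after $q$ queries. The runs coincide with probability at least $3/4$. Each of the runs on $b'$ and $b''$ fails with probability at most $1/3$, and $1/4+2/3<1$. ∎

**Corollary 2.3.** Let $\mathcal L$ be a sequence loss with a sublinear scheme. On every line, $\mathcal L(\cdot\oplus z)$ and $\mathcal L(\cdot\oplus z')$ have a common minimizer, for all $z,z'$. If the scheme is told $\mathsf{OPT}$, this holds whenever their minimum values on the line are equal.

*Proof.* Represent the line as $\{Ax-b\}$, and pad it with zero rows and zero labels to length $n$. When $q/n$ is small enough, some set of padding rows has weight at most $1/4$ and is large enough to hold $z$ or $z'$. Lemma 2.2 gives a common $(1+\epsilon)$-approximate minimizer. Let $\epsilon\to0$, using the compactness of sublevel sets. ∎

## 3 Lower Bound for Arbitrary Norms

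### 3.1 Walking on the Unit Sphere

Let $f$ be a norm. Call two $f$-unit vectors *adjacent* if $f\ge1/3$ on the segment between them. The *arc* between them is the radial projection of this segment onto the unit sphere.

**Lemma 3.1.** Let $u,u'$ be adjacent, let $T\ge100$ be an integer, and let $0<\tau\le1/100$. There are points $u=u_0,\dots,u_T=u'$ on the arc, and points $v_j,w_j$ for $0\le j<T$, such that $u_{j+1}$ lies strictly between $v_j$ and $w_j$, and
$$f(w_j)=\frac1{1+\tau},\qquad \sum_{j<T}f(v_j-u_j)\le\frac{16}T+8T\tau.$$

*Proof.* For $0\le j\le T+1$, let $y_j=u+\frac jT(u'-u)$, $\psi_j=f(y_j)$, and $u_j=y_j/\psi_j$. The sequence $\psi_j$ is convex, its increments have magnitude at most $2/T$, and $\psi_j\in[1/3,1]$ for $j\le T$. Set
$$\lambda_j=2\psi_{j+1}-(1+\tau)\psi_{j+2}\ge\tfrac14,\qquad v_j=\frac{y_j}{\lambda_j},\qquad w_j=\frac{u_{j+2}}{1+\tau}.$$
The identity $2y_{j+1}=y_j+y_{j+2}$ becomes
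$$2\psi_{j+1}u_{j+1}=\lambda_jv_j+(1+\tau)\psi_{j+2}w_j,$$
so $u_{j+1}$ is a strict convex combination of $v_j$ and $w_j$. Furthermore,
$$f(v_j-u_j)=\frac{\psi_j-\lambda_j}{\lambda_j}\le4(\psi_j-2\psi_{j+1}+\psi_{j+2})+8\tau.$$
The second differences telescope to at most $4/T$. ∎

**Lemma 3.2 (Substitution).** Let $\|\cdot\|$ be any norm on $\mathbb R^n$ and $q=Q(1,\epsilon)$. For any unit vectors $u,u'$, there are weights $\pi$ of total $O(q/\sqrt\epsilon)$ such that
$$\big|\|u+z\|-\|u'+z\|\big|=O(\sqrt\epsilon)(1+\|z\|)\qquad\text{whenever }\pi(z)\le1.$$

*Proof.* Suppose first that $u,u'$ are adjacent. Apply Lemma 3.1 with $T=\lceil\epsilon^{-1/2}\rceil$ and $\tau=2\epsilon$. The line through $v_j$ and $w_j$ is the set of residuals of the instance $A=w_j-v_j$, $b=-v_j$. Let $\pi$ be four times the sum of the query probabilities on these $T$ instances.

Fix $z$ with $\pi(z)\le1$, and let $g(y)=\|y+z\|$. Apply Lemma 2.2 with $b'=b$ and $b''=b-z$. The $j$th line then contains a point $y$ with
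$$\|y\|\le(1+\epsilon)\|w_j\|<1,\qquad g(y)\le(1+\epsilon)g(v_j).$$
Since $\|u_{j+1}\|=1$, convexity puts $y$ and $w_j$ on the same side of $u_{j+1}$. Hence $u_{j+1}$ lies between $v_j$ and $y$. Using the convexity of $g$ and $\|v_j\|\le2$,
$$g(u_{j+1})\le(1+\epsilon)g(v_j)\le g(u_j)+\|v_j-u_j\|+\epsilon(2+\|z\|).$$
Summing gives $g(u')\le g(u)+O(\sqrt\epsilon)(1+\|z\|)$. For the reverse inequality, exchange $u$ and $u'$ and add the two weight vectors.

For general $u,u'$, choose a unit vector $w$ at distance $1$ from their span. Then $\|(1-t)u+tw\|\ge\max\{t,1-2t\}\ge1/3$ for $t\in[0,1]$. So $w$ is adjacent to $u$, and likewise to $u'$. Apply the first case twice and add the weights. ∎

### 3.2 Recovering the Exponent

We need a quantitative version of the functional equation behind Bohnenblust's theorem. Its proof is in Section 3.3.

**Lemma 3.3 (Stability).** Let $F$ be a symmetric norm on $\mathbb R^2$ with $F(1,0)=1$, and define $p\in[1,\infty]$ by $F(1,1)=2^{1/p}$. Suppose that $0<\gamma\le1/10$ and, for all $t_1,\dots,t_4\ge0$,
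$$F(F(t_1,t_2),F(t_3,t_4))=e^{\pm\gamma}F(F(t_1,t_3),F(t_2,t_4)).\tag{1}$$
Then $F(s,t)=e^{\pm O(\gamma\log^2(1/\gamma))}\|(s,t)\|_p$ for all $s,t$.

***Proof of Theorem 1.2.*** Let $B=O(q/\sqrt\epsilon)$ bound the total weight in Lemma 3.2. If $n\le100B$, take all $\pi_i=2$, so that only $z=0$ qualifies. Assume from now on that $n>100B$.

In this proof, $e_i$ is the $i$th coordinate vector scaled to unit norm. When comparing norms of sums of two vectors, $\approx$ means equality up to $O(\sqrt\epsilon)$ times the sum of the norms of the two summands.

Fix a unit vector $o$. For $u\ne0$, let $\pi^u$ be the weights of Lemma 3.2 for the pair $u/\|u\|,o$, and let $\pi^0=0$. By homogeneity,
$$\|u+z\|\approx\big\|\,\|u\|o+z\big\|\qquad\text{whenever }\pi^u(z)\le1.\tag{2}$$

**A function of two variables.** Let $\bar\pi=\frac1n\sum_i\pi^{e_i}$, and call $z$ *light* if $\bar\pi(z)\le1/4$. All but $4B$ of the $e_i$ are light.

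Let $z$ be a light unit vector. At most $n/4$ indices have $\pi^{e_i}(z)>1$, and at most $B$ have $\pi^z(e_i)>1$. For every other $i$, two applications of (2) give
$$\|so+tz\|\approx\|se_i+tz\|\approx\|se_i+to\|\qquad\text{for all }s,t\ge0.\tag{3}$$
Since $n/2+6B<n$, any two light unit vectors satisfy (3) with a common index $i$, and we can choose $i$ so that $e_i$ is light too.

Fix a light unit vector $z_0$ and set $F_0(s,t)=\|so+tz_0\|$. By the previous paragraph, $\|so+tz\|\approx F_0(s,t)$ for every light unit vector $z$ and all $s,t\ge0$. Taking $z=-z_0$ gives $F_0(s,-t)\approx F_0(s,t)$. Taking $z=z_0$ in (3), with $e_i$ light, gives $F_0(s,t)\approx F_0(t,s)$. Thus
$$F(s,t)=\max\{F_0(s,t),F_0(s,-t),F_0(t,s),F_0(t,-s)\}$$
is a symmetric norm with $F(1,0)=1$ and $F\approx F_0$.

Let $\omega^u=\pi^u+4\bar\pi$, which has total at most $5B$. Since $F(s,t)\ge(s+t)/2$, we obtain from (2) that
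$$\|u+z\|=(1\pm O(\sqrt\epsilon))F(\|u\|,\|z\|)\qquad\text{whenever }\omega^u(z)\le1.\tag{4}$$

**The functional equation.** Fix $t_1,\dots,t_4\ge0$. Draw independent uniform indices $i_1,\dots,i_4$, and let $y_l=t_le_{i_l}$. Consider the following six pairs $(u,z)$:
$$(y_1,y_2),\ (y_3,y_4),\ (y_1+y_2,y_3+y_4),\ (y_1,y_3),\ (y_2,y_4),\ (y_1+y_3,y_2+y_4).$$
In each pair, the indices defining $z$ are independent of $u$. So the six values $\omega^u(z)$ have expected sum at most $8\cdot5B/n<1$. For some choice of indices, (4) therefore applies to all six pairs.

Both nested expressions in (1) are then $(1\pm O(\sqrt\epsilon))\|y_1+y_2+y_3+y_4\|$. Thus (1) holds with $\gamma=O(\sqrt\epsilon)$. Lemma 3.3 and (4) prove the theorem with $\pi=\omega^u$. ∎

### 3.3 Proof of Lemma 3.3

If $p=\infty$, monotonicity gives $F=\|\cdot\|_\infty$. Assume $p<\infty$. For an integer $a\ge0$, write $a_-=\lfloor a/2\rfloor$ and $a_+=\lceil a/2\rceil$. Define
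$$\phi(0)=0,\qquad\phi(1)=1,\qquad\phi(a)=F(\phi(a_-),\phi(a_+)).$$
By induction $\phi$ is nondecreasing, and $\phi(2a)=2^{1/p}\phi(a)$.

**Sums.** We claim that
$$F(\phi(a),\phi(b))=e^{\pm i\gamma}\phi(a+b)\qquad\text{for }0\le a,b\le2^i.\tag{5}$$
This is exact for $i=0$. For $i\ge1$, expand $\phi(a)$ and $\phi(b)$, and use (1) to pair $a_-$ with $b_+$ and $a_+$ with $b_-$. By induction the left side is $e^{\pm i\gamma}F(\phi(a_-+b_+),\phi(a_++b_-))$. The integers $a_-+b_+$ and $a_++b_-$ differ by at most one, so this value of $F$ equals $\phi(a+b)$.

**Products.** Choose $D=2^L\in[1/\gamma,2/\gamma)$. For $a,b\le2D$, (5) gives $\phi(ab)=e^{\pm(2L+2)\gamma}F(\phi(a_-b),\phi(a_+b))$. Halving $a$ at most $L+1$ times yields
$$\phi(ab)=e^{\pm\Delta}\phi(a)\phi(b),\qquad\Delta=2(L+1)^2\gamma.\tag{6}$$

**Comparison with a power.** Let $h(a)=\ln\phi(a)-\frac1p\ln a$, so that $h(2a)=h(a)$. Let $H$ be the maximum of $|h|$ on $\{1,\dots,2D\}$, attained at $a$.

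We have $|h(a^2)|\le H+1/D$. This is immediate if $a^2\le2D$. Otherwise $2^ib\le a^2\le2^i(b+1)$ for some integers $i\ge0$ and $D\le b<2D$. The monotonicity of $\phi$ then gives $h(b)-1/D\le h(a^2)\le h(b+1)+1/D$.

By (6), $2H\le|h(a^2)|+\Delta$, so $H\le\Delta+\gamma$. Now (5) and homogeneity give
$$F((a/D)^{1/p},1)=e^{\pm(2H+L\gamma)}(1+a/D)^{1/p}\qquad(0\le a\le D).$$
For general $s\in[0,1]$, place $s^p$ between consecutive multiples of $1/D$ and use the monotonicity of $F(s,1)$. This loses another factor of at most $e^{1/D}$. Symmetry and homogeneity finish the proof. ∎

## 4 Query Complexity of Symmetric Norms

### 4.1 Lower Bound

***Proof of the lower bound in Theorem 1.4.*** Let $W=O(q/\sqrt\epsilon)$, with $W\ge1$, bound the total weight in Theorem 1.2. Let $\eta=9\sigma$.

**Cubes.** Suppose $m=m(\eta)\ge W$. After shrinking the vectors in Definition 1.3, we have disjointly supported $y_1,\dots,y_m$ of norm exactly $\eta$, whose sum $u$ has norm at most $1$. Under the weights for $u$, some $y_l$ has $\pi(y_l)\le1$. Let $z=(1+2/\eta)y_l$. Since $\|u\|+\|z\|\le4$, Theorem 1.2 applied to $z$ and $-z$ gives
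$$\|u+z\|-\|u-z\|\le8\sigma.$$
On the other hand, the convex function $h(s)=\|u-y_l+sy_l\|$ has $h(0)\le1$ and $h(2/\eta)\ge2$. Its slope beyond $2/\eta$ is thus at least $\eta/2$, and
$$\|u+z\|-\|u-z\|=h(2+2/\eta)-h(2/\eta)\ge\eta.$$
This contradiction shows that $m(\eta)<W$.

**Additivity.** Let $k=\lfloor\sqrt\epsilon\,n/W\rfloor$. We show that $k(\eta)\ge k$, which gives $n/(k(\eta)+1)=O(q/\epsilon)$. Assume $k\ge1$, and let $u,z$ be disjointly supported with $z$ being $k$-sparse.

At least $n/2$ coordinates lie outside the support of $z$. Among them, let $P$ be the $\lceil\sqrt\epsilon\,n\rceil$ on which $|u_i|$ is smallest. Obtain $\bar u$ by zeroing $u$ on $P$. By Fact 2.1, replacing $u$ with $\bar u$ multiplies each of $\|u\|$ and $\|u+z\|$ by a factor in $[1-4\sqrt\epsilon,1]$.

Under the weights for $\bar u$, the $k$ lightest coordinates of $P$ have total weight at most $kW/|P|\le1$. Move $z$ to these coordinates. By symmetry this does not change $\|\bar u+z\|$, and Theorem 1.2 now applies. The combined relative error is at most $\eta$. ∎

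### 4.2 Upper Bound

Normalize the norm so that coordinate vectors have norm $1$. Then $\|y\|_\infty\le\|y\|\le\|y\|_1$. We may assume that $A$ has full column rank. We extend the norm to longer vectors by evaluating it on their $n$ largest magnitudes. This extension is again a symmetric norm, and Lemma 4.1 holds for any symmetric extension.

Let $x_1,\dots,x_d$ be an Auerbach basis for $x\mapsto\|Ax\|$. That is, $\|Ax_l\|=1$, and the coefficients of any $x$ in this basis have magnitude at most $\|Ax\|$. Let $v_i$ be $\max\{1/n,\sum_l|(Ax_l)_i|\}$ rounded up to a power of two. Then
$$|(Ax)_i|\le v_i\|Ax\|,\qquad\|v\|\le4d.$$
The level sets of $v$ partition the rows into $J=O(\log n)$ classes $C_j$.

> **Algorithm 1: Sample and trim**
>
> **input:** $A$, query access to $r\in\mathbb R^n$, an integer $K$, and $R\ge1$.
> **output:** An instance $(\hat A,\hat r)$ made of the rows of $(A,r)$ kept below.
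>
> For each class $C_j$:
> 1. If $|C_j|<2KR$, keep each of its rows once and go to the next class.
> 2. Set $w_j=\lfloor|C_j|/(2KR)\rfloor$, and sample each row independently with probability $1/w_j$.
> 3. Discard the $K$ sampled rows with largest $|r_i|$, breaking ties by index, or all of them if there are fewer.
> 4. Keep $w_j$ copies of each remaining sampled row.

The algorithm reads at most $4KRJ$ entries in expectation, and their positions do not depend on $r$.

**Lemma 4.1.** Let $\eta$ be sufficiently small, $R\ge m(\eta/4d)+1$, and $K\ge C\eta^{-2}(d\log(1/\eta)+\log(J/\delta))$. Fix $r$ and $\rho\ge\|r\|$ with $\rho>0$. With probability at least $1-\delta$, there is a vector $z$ of length at most $n/R$ such that
$$\|(\hat Ax-\hat r)\oplus z\|=\|Ax-r\|\pm O(\eta\rho)\qquad\text{whenever }\|Ax\|\le3\rho.$$

*Proof.* Scale so that $\rho=1$.

**The outliers.** Order each sampled class by decreasing $|r_i|$, breaking ties by index. Let $H_j$ be the initial segment ending at the $K$th sampled row. By Chernoff bounds, except with probability $2Je^{-K/6}$, all these segments exist and
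$$Kw_j/2\le|H_j|\le2Kw_j\le|C_j|/R.$$
Condition on such segments. Each ends at a stopping time, so the later rows are still sampled independently.

Let $H=\bigcup_jH_j$, let $V$ be its complement, and let $z=r_H$. Then $|H|\le n/R$. There are $m(\eta/4d)+1$ disjoint sets that meet each class in as many rows as $H$ does. The restrictions of $v$ to them all have norm $\|v_H\|$, and their sum has norm at most $4d$. Hence $\|v_H\|\le\eta$.

**A fixed $x$.** Let $\|Ax\|\le3$, $y=Ax-r$, and $\hat y=\hat Ax-\hat r$. In a sampled class, order $C_j\setminus H_j$ by decreasing $|y_i|$, and let $S_l$ count the sampled rows among the first $l$. For $\theta\in\{\eta,-\eta\}$, the process $\exp(\theta S_l-(\theta+\theta^2)l/w_j)$ is a supermartingale. By its maximal inequality, except with probability $2e^{-\eta^2K/2}$,
$$|w_jS_l-l|\le\eta(l+Kw_j/2)\le\eta(l+|H_j|)\qquad\text{for all }l.\tag{7}$$

Define $z^+=|r_H|+3v_H$. Since $v$ is constant on $C_j$, every entry of $z^+$ on $H_j$ is at least every $|y_i|$ on $C_j\setminus H_j$. So for each threshold $t$, either no $|y_i|$ on $C_j\setminus H_j$ exceeds $t$, or all $|H_j|$ of these entries of $z^+$ do. In the first case the class contributes no counting error, and in the second we use (7). Summing over classes,
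$$N_{\hat y\oplus z^+}(t)=(1\pm\eta)N_{y_V\oplus z^+}(t)\qquad\text{for all }t\ge0.$$
Fact 2.1 gives $\|\hat y\oplus z^+\|=(1\pm\eta)\|y_V\oplus z^+\|$. Both $|z|$ and $|y_H|$ are within $6\|v_H\|\le6\eta$ of $z^+$ in norm, and $\|y\|\le4$. Therefore $\|\hat y\oplus z\|=\|y\|\pm O(\eta)$.

**All $x$.** Take a union bound over the classes and over an $\eta$-net of $\{x:\|Ax\|\le3\}$ that contains $0$ and has size at most $(1+6/\eta)^d$. On the net, $\|\hat Ax\|\le\|\hat Ax-\hat r\|+\|\hat r\|\le6$. So $\Lambda=\max_{x\ne0}\|\hat Ax\|/\|Ax\|$ satisfies $3\Lambda\le6+\eta\Lambda$, and $\Lambda\le3$. Both norms in the claimed estimate are thus $3$-Lipschitz in $x$, and the estimate extends from the net. ∎

***Proof of the upper bound in Theorem 1.4.*** Read the labels of $d$ rows of maximum absolute determinant, and let $x^{(0)}$ fit them exactly. By Cramer's rule, every row of $A$ is a combination of these with coefficients in $[-1,1]$. Hence
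$$\|Ax^{(0)}-b\|\le\rho_0:=(1+nd)\mathsf{OPT}.$$

Let $\eta$ be a small constant times $\epsilon$, and let $R=m(\eta/4d)+1+n/(k(\eta)+1)$. Given $x^{(t)}$, run Algorithm 1 on $r=b-Ax^{(t)}$ with fresh randomness. Let $\tilde x$ minimize $\|\hat Ax-\hat r\|$, choosing $0$ when possible, and set $x^{(t+1)}=x^{(t)}+\tilde x$. If $\mathsf{OPT}=0$, all iterates are exact, so assume $\mathsf{OPT}>0$.

Suppose $\|r\|\le\rho_t$, and let $z$ be given by Lemma 4.1 with $\rho=\rho_t$. Its length $s$ is at most $k(\eta)$. Also $s\le\eta n$, since $m(\eta/4d)\ge\min\{n,\lfloor1/\eta\rfloor\}$. With $p$ as in the definition of $k(\eta)$, every vector $y$ of any length satisfies
$$\|y\oplus z\|=(1\pm2\eta)\|(\|y\|,\|z\|)\|_p.$$
For the upper estimate, apply additivity to the $n$ largest entries of $y\oplus z$. For the lower one, keep $z$ and the $n-s$ largest entries of $y$, and use Fact 2.1.

The convex function $\Phi(x)=\|(\|\hat Ax-\hat r\|,\|z\|)\|_p$ is therefore within $O(\eta\rho_t)$ of $\|Ax-r\|$ on the ball $\|Ax\|\le3\rho_t$. It is minimized at $\tilde x$. On the boundary of the ball, $\Phi\ge(2-O(\eta))\rho_t>\Phi(0)$, so $\tilde x$ lies inside. So does any minimizer $x^*$ of $\|Ax-r\|$. Consequently
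$$\|Ax^{(t+1)}-b\|\le\rho_{t+1}:=\mathsf{OPT}+(\epsilon/4)\rho_t.$$

After $T=O(\log n)$ rounds, $\rho_T\le(1+\epsilon)\mathsf{OPT}$. Take $\delta=1/(10T)$, and abort if the number of queries would exceed ten times its expectation. The algorithm succeeds with probability at least $4/5$ and makes $O(d+KRJT)$ nonadaptive queries. ∎

## 5 Applications: Particular Norms

### 5.1 The Norms in Table 1

**Lemma 5.1.** Suppose a symmetric norm satisfies $\|u+z\|\ge\frac34(\|u\|+\|z\|)$ for all disjointly supported $u,z$ with $z$ being $k$-sparse, where $k\le n$. Then $m(\eta)=O_\eta(n/(k+1))$.

*Proof.* Choose $l$ with $(3/2)^l\eta>1$. If $m(\eta)>2^{l+1}n/(k+1)$, then the $2^l$ sparsest vectors in a family attaining $m(\eta)$ have total support at most $k$. Adding them along a balanced binary tree gives norm at least $(3/2)^l\eta>1$, a contradiction. ∎

Each row of the table now follows from Theorem 1.4.

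**Top-$s$ norm.** For $k$-sparse $z$ with $k\le s$, we have $\|u+z\|\ge\|z\|+(1-k/s)\|u\|$. So $k(\eta)\ge\lfloor\eta s\rfloor$ with $p=1$, and Lemma 5.1 gives $m(\eta)=O_\eta(n/s)$. Disjoint constant blocks show that $m(1)\ge\lfloor n/s\rfloor$.

**$s$-support norm.** We use its variational form $\|y\|^2=\inf\{\sum_iy_i^2/\theta_i:0<\theta_i\le1,\ \sum_i\theta_i\le s\}$. Disjointly supported vectors satisfy $\|u+z\|^2\ge\|u\|^2+\|z\|^2$, so $m(\eta)\le\eta^{-2}$.

If $z$ is $k$-sparse with $k<s$, set $\theta_i=1$ on its support and scale the weights for $u$ by $1-k/s$. This gives $\|u+z\|^2\le\|z\|^2+\|u\|^2/(1-k/s)$, so $k(\eta)\ge\lfloor\eta s/2\rfloor$. Conversely, $\|\mathbf 1_2\|/\|\mathbf 1_1\|=\sqrt2$ and $\|\mathbf 1_{2s}\|/\|\mathbf 1_s\|=2$, so $k(c)<s$.

**Maximum of $\ell_\infty$ and $\ell_1/s$.** Here $s\le m(\eta)\le s/\eta$, and $k(\eta)\ge\lfloor\eta s\rfloor$ with $p=\infty$. The two ratios just considered are now $1$ and $2$, so again $k(c)<s$.

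**Maximum of $\ell_2$ and $\ell_1/\sqrt s$.** Both $\mathbf 1_1$ and $\mathbf 1_{3s}/(3\sqrt s)$ are unit vectors. Appending an entry $1$ gives norm $\sqrt2$ for the first and at most $4/3$ for the second. Hence $k(c)=0$.

### 5.2 Spectral Risk Measures

Let $\psi:[0,1]\to[0,1]$ be concave and nondecreasing, with $\psi(0)=0$ and $\psi(1)=1$. The spectral risk of the absolute residuals is the symmetric norm $\|y\|=\int_0^\infty\psi(N_y(t)/n)\,dt$.

**Corollary 5.2.** If $\psi(2s)/\psi(s)\to2$ as $s\to0$, then $Q(d,\epsilon)=O_{\psi,d,\epsilon}(\log^2n\log\log n)$. Otherwise, for some $\epsilon>0$, we have $Q(1,\epsilon)=\Omega(n)$ along an infinite sequence of $n$.

The first case includes conditional value at risk and $\psi(s)=s\ln(e/s)$. The second includes $\psi(s)=s^\alpha$ for every $0<\alpha<1$.

*Proof.* Assume the limit is $2$, fix $\eta\in(0,1]$, and let $L=2/\eta$. The function $\omega(s)=\psi(s)/s$ is nonincreasing. By iterating the limit, there is $s_0>0$ such that $\omega(s)\le(1+\eta)\omega((L+1)s)$ for $s\le s_0$.

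Let $0<b\le\min\{a,s_0\}$ and $a+b\le1$. If $a\le Lb$, then $\psi(a)+\psi(b)\le(a+b)\omega(b)\le(1+\eta)\psi(a+b)$. If $a>Lb$, then $\psi(b)\le2\psi(Lb)/L\le\eta\psi(a+b)$, which gives the same final inequality. Integrating over thresholds shows $k(\eta)\ge\lfloor s_0n\rfloor$ with $p=1$. Apply Lemma 5.1 and Theorem 1.4.

Otherwise, concavity and rounding $1/s$ up to an integer give $\gamma>0$ with $\psi(2/n)/\psi(1/n)\le2-\gamma$ for infinitely many $n$. If $\psi(0^+)>0$, then $m(\psi(0^+))=n$. If $\psi(0^+)=0$, rescale the norm so that $\|\mathbf 1_1\|=1$. Then $\|\mathbf 1_2\|\le2-\gamma$, whereas the unit vector $u$ proportional to $\mathbf 1_{n-1}$ has $\|u\oplus1\|=2-o(1)$. So $k(c\gamma)=0$ for large such $n$. In both cases Theorem 1.4 applies. ∎

### 5.3 Sharpness of the Dependence on $\epsilon$

Let $\gamma>0$ be small.

**The square root is necessary.** Define $\|y\|^2=\|y\|_2^2+\gamma\|y\|_\infty^2$. The vectors $(1)$ and $(\beta,\beta)$ with $\beta^2=(1+\gamma)/(2+\gamma)$ have equal norms. After appending a $1$, their squared norms differ by $\gamma/(2+\gamma)$. Thus $k(c\gamma)=0$.

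Let $y^*$ be the least squares residual, scaled so that $\|y^*\|_2=1$. Every residual is $y^*+h$ with $h\perp y^*$, and
$$-\gamma^2\le\|h\|_2^2-2\gamma\|h\|_2\le\|y^*+h\|^2-\|y^*\|^2\le2\|h\|_2^2+2\gamma\|h\|_2.$$
A $(1+\gamma^2)$-approximate least squares solution has $\|h\|_2\le2\gamma$ and costs $O(d/\gamma^2)$ queries [CP19]. Hence $Q(d,C\gamma^2)=O(d/\gamma^2)$. So $\sigma$ cannot be replaced by $o(\sqrt\epsilon)$ in Theorem 1.2 or 1.4.

**The argument $c\epsilon$ is necessary.** Define $\|y\|=\|y\|_1+\gamma\|y\|_\infty$. Then $k(\gamma)=n$ and $m(\eta)\le2/\eta$. Consider the residuals $(x,\beta(1-x),\beta(1-x))$, where $2\beta=1+\gamma/4$.

Their norm is at most $1+7\gamma/12$ at $x=1/3$, and at least $1+8\gamma/12$ for $x\ge2/3$. With an entry $1$ appended, it is $2+\gamma$ at $x=1$, and at least $2+13\gamma/12$ for $x\le2/3$. No $x$ is $(1+\gamma/40)$-approximate for both. Padding with zero rows and applying Lemma 2.2 gives $Q(1,\gamma/40)=\Omega(n)$.

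## 6 Applications: $\ell_p$ Norms and $M$-Estimators

***Proof of Theorem 1.5(1).*** Given a sublinear scheme, Theorem 1.4 shows that for each $\eta$, the length $k(\eta)$ is unbounded as $n$ grows. By the compactness of $[1,\infty]$, a single $p$ then satisfies $\|u\oplus z\|=\|(\|u\|,\|z\|)\|_p$ for all $u,z$. Induction on the length shows that the norm is a multiple of $\ell_p$. The case $p=\infty$ is excluded because it has $m(1)=n$. Conversely, for finite $p$ we have $k(\eta)=n$ and $m(\eta)\le\eta^{-p}$, so Theorem 1.4 gives a sublinear scheme. ∎

For part (2) we use a classical representation theorem.

**Theorem 6.1 ([Acz49]; see also [CrP89]).** Let $*$ be a continuous, associative, cancellative operation on a nontrivial real interval. There is a continuous strictly monotone real function $M$ with $M(a*b)=M(a)+M(b)$.

***Proof of Theorem 1.5(2).*** Let $\mathcal L$ be the loss. We first show that
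$$\mathcal L(u)=\mathcal L(u')\ \Longrightarrow\ \mathcal L(u\oplus z)=\mathcal L(u'\oplus z).\tag{8}$$
We may assume that $u,u'$ are nonzero and disjointly supported. Let $f$ be the symmetric norm with unit ball $\{y:\mathcal L(y)\le\mathcal L(u)\}$. Then $u,u'$ are adjacent for $f$. Apply Lemma 3.1 with $\tau=T^{-2}$, and let $g=\mathcal L(\cdot\oplus z)$.

By Corollary 2.3, $\mathcal L$ and $g$ have a common minimizer $y$ on the line through $v_j,w_j$. It satisfies $\mathcal L(y)\le\mathcal L(w_j)<\mathcal L(u_{j+1})$, so $u_{j+1}$ lies between $v_j$ and $y$. Hence $g(u_{j+1})\le g(v_j)$. Since $g$ is Lipschitz on bounded subsets of the span of $u,u'$, summing gives $g(u')\le g(u)+O(1/T)$. Let $T\to\infty$ and exchange $u,u'$ to obtain (8).

On scalars, $\mathcal L$ is a homeomorphism of $[0,\infty)$. Define $a*b$ by $\mathcal L(a*b)=\mathcal L(a\oplus b)$. This operation is continuous, commutative, and nondecreasing, with identity $0$. By (8), it is associative and $\mathcal L(y)=\mathcal L(|y_1|*\dots*|y_n|)$.

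For $t>0$, the powers $t*\dots*t$ are unbounded. Otherwise they increase to some $a>0$ with $a*a=a$, and then $\mathcal L(a\mathbf 1_n)=\mathcal L(a)$ for all $n$. Take $A=\mathbf 1_n$. For $b=0$, the only approximate solution is $x=0$. After changing any one label to $2a$, that solution costs $\mathcal L(2a)\ge2\mathcal L(a)$, whereas $x=a$ costs $\mathcal L(a)$. This contradicts Lemma 2.2 once $q\le n/4$.

The operation is also cancellative. Suppose $a<b$ and $a*s=b*s$. By continuity, $b=a*t$ for some $t>0$. Then $(a*s)*t=a*s$, so all powers of $t$ are at most $a*s$, a contradiction.

Theorem 6.1 now supplies $M$, which we may take to be increasing. Set $\Psi=\mathcal L\circ M^{-1}$. Convexity and symmetry give $\mathcal L(\frac{a+b}2\oplus\frac{a+b}2)\le\mathcal L(a\oplus b)$. So the continuous function $M$ is midpoint convex, and hence convex. ∎

## 7 Applications: Orlicz Norms

This section proves Theorem 1.5(3). All algorithms are told $\mathsf{OPT}$, and we normalize so that $\|\mathbf 1_1\|=1$.

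### 7.1 Upper Bound

Run the algorithm of Section 4.2 with $R=m(\eta/4d)+1$, using the sequence norm itself on longer vectors. The bounds $\rho_t$ are now known to the algorithm. Let $C\eta\rho_t$ be the error in Lemma 4.1, and set $\lambda=\mathsf{OPT}+C\eta\rho_t$. In each round, choose $\tilde x$ to minimize $\sum_iG(|(\hat Ax-\hat r)_i|/\lambda)$.

Let $\Phi(x)=\|(\hat Ax-\hat r)\oplus z\|$. Lemma 4.1 gives $\Phi(x^*)\le\lambda$. The minimum defining $\tilde x$ is then attained, since $G$ is lower semicontinuous and the unit ball is compact in each dimension. The contribution of $z$ to the sum that defines the unit ball does not depend on $x$, so also $\Phi(\tilde x)\le\lambda$.

On the sphere $\|Ax\|=3\rho_t$ we have $\Phi>\lambda$, so convexity places $\tilde x$ inside it. Thus $\|A\tilde x-r\|\le\mathsf{OPT}+2C\eta\rho_t$, and the iteration proceeds as before. ∎

### 7.2 Lower Bound

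Assume there is a sublinear scheme. Let $\mathcal B$ and $\mathcal U$ be the closed and open unit balls, and let $\varphi(l)=\|\mathbf 1_l\|$.

First, $\varphi$ is unbounded. Otherwise choose $l$ with $\varphi(l)>\frac34\sup\varphi$. Take $A=\mathbf 1_n$, with labels $+1$ on a set of $l$ rows and zero elsewhere, and compare this with the negated labels. Both instances have the same optimal cost, at most $\frac12\sup\varphi$. Every $x$ costs at least $\varphi(l)$ on one of them. This contradicts Lemma 2.2 with $b=0$, once $q/n$ is small.

For $z\ne0$ and $u\in\mathcal B$, define
$$s_z(u)=\max\{s\ge0:u\oplus sz\in\mathcal B\}.$$
This function is concave, and hence locally Lipschitz on $\mathcal U$ in any finite dimension. For $u\in\mathcal U$, it is the unique $s\ge0$ with $\|u\oplus sz\|=1$.

Write $u\preceq u'$ if $u'\oplus z\in\mathcal B$ implies $u\oplus z\in\mathcal B$ for every $z$. Write $u\sim u'$ if both directions hold. For $\|z\|<1$, let $f_z$ be the symmetric norm with unit ball $\{u:u\oplus z\in\mathcal B\}$.

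**Lemma 7.1.** Let $0<\|z\|<1$. If $u,u'$ are adjacent for $f_z$ and their arc lies in $\mathcal U$, then $u\sim u'$.

*Proof.* Fix $z'\ne0$, and apply Lemma 3.1 to $f_z$ with $\tau=T^{-2}$. For large $T$, every $v_j$ lies in a fixed compact neighborhood of the arc inside $\mathcal U\cap\mathrm{span}(u,u')$.

Let $S$ and $S'$ be the maxima of $s_z$ and $s_{z'}$ on the part of the line through $v_j,w_j$ that lies in $\mathcal B$. Both $\|\cdot\oplus Sz\|$ and $\|\cdot\oplus S'z'\|$ have minimum exactly $1$ on this line. By Corollary 2.3, some point $y$ of the line maximizes both $s_z$ and $s_{z'}$.

We have $s_z(y)\ge s_z(w_j)>1=s_z(u_{j+1})$. By concavity, $y$ and $w_j$ lie on the same side of $u_{j+1}$. So $u_{j+1}$ is between $v_j$ and $y$, and $s_{z'}(u_{j+1})\ge s_{z'}(v_j)$. Summing and letting $T\to\infty$ gives $s_{z'}(u')\ge s_{z'}(u)$. Exchange $u,u'$ to get equality. ∎

**Lemma 7.2.** If $\|y\|=1$ and $\|y\|_\infty<1$, then $y\oplus z\notin\mathcal B$ for all $z\ne0$.

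*Proof.* Otherwise $y\oplus t\in\mathcal B$ for some scalar $t>0$. Delete entries of $y$ for as long as its norm stays $1$. Up to signs, we reach $y=a\oplus z'$ with $0<a<1$ and $0<\|z'\|<1$. Decrease $t$ so that $a+t<1$.

The segment from $(a,0)$ to $(a,t)$ lies in $\mathcal U$ and on the unit sphere of $f_{z'}$. Lemma 7.1 gives $a\sim a\oplus t$. By induction, $a\oplus t\mathbf 1_l\in\mathcal B$ for every $l$. This is impossible, since $\varphi$ is unbounded. ∎

Fix a unit vector $\nu$ with $\|\nu\|_\infty<1$. By Lemma 7.2, every nonzero $u\in\mathcal U$ has $0<s_\nu(u)<1=s_\nu(0)$. The continuous concave function $\lambda\mapsto s_\nu(\lambda u)$ is therefore strictly decreasing on $[0,1]$.

**Lemma 7.3.** Any two vectors of $\mathcal U$ are comparable under $\preceq$.

*Proof.* Let $u,u'\in\mathcal U$ be nonzero and, without loss of generality, disjointly supported. Suppose first that $s_\nu(u)=s_\nu(u')=s$. They are then adjacent for $f_{s\nu}$. A point $y$ on their arc is a combination of them with coefficients in $[0,1]$, so $\|y\|_\infty<1$. Since $y\oplus s\nu\in\mathcal B$, Lemma 7.2 gives $y\in\mathcal U$. Thus $u\sim u'$ by Lemma 7.1.

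If instead $s_\nu(u)>s_\nu(u')$, choose $\lambda\in(0,1)$ with $s_\nu(\lambda u')=s_\nu(u)$. Then $u\sim\lambda u'\preceq u'$. ∎

***Proof of the necessary condition in Theorem 1.5(3).*** Following Hölder's construction of an additive scale [Höl01], we measure each entry against many small equal entries.

Take $L$ large, so that $\tau_L=1/\varphi(L)<1$. By Lemma 7.2, $\tau_L\mathbf 1_l$ is in $\mathcal U$ for $l<L$ and outside $\mathcal B$ for $l>L$. For $t\in[0,1)$, let $g_L(t)$ be the largest $l\in\{0,\dots,L-1\}$ with $\tau_L\mathbf 1_l\preceq t$. Then $t\preceq\tau_L\mathbf 1_{g_L(t)+1}$. This follows from Lemma 7.3 if $g_L(t)+1<L$, and from Lemma 7.2 otherwise.

Substituting one entry at a time gives, for $\|y\|_\infty<1$,
$$\sum_i(g_L(|y_i|)+1)\le L\ \Longrightarrow\ y\in\mathcal B\ \Longrightarrow\ \sum_ig_L(|y_i|)\le L.$$
The functions $g_L/L$ are nondecreasing and uniformly bounded. By Helly's selection theorem, a subsequence converges pointwise to some $g$. For $\|y\|_\infty<1$ we obtain
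$$\sum_ig(|y_i|)<1\ \Longrightarrow\ y\in\mathcal B\ \Longrightarrow\ \sum_ig(|y_i|)\le1.\tag{9}$$
Applying (9) to long constant vectors shows that $g(0)=0$ and that $g(t)>0$ for $t>0$.

The function $g$ is strictly increasing. Given $0\le a<b<1$, choose $s$ with $s_\nu(b)<s<s_\nu(a)$. Then $b\oplus s\nu\notin\mathcal B$, while $a\oplus s\nu\oplus t\in\mathcal B$ for some small $t>0$. By (9), $g(a)+g(t)\le g(b)$.

Finally, set $G(0)=0$, $G(t)=g(t^-)$ for $0<t\le1$, and $G(t)=\infty$ for $t>1$. If $y\in\mathcal B$, apply (9) to $\lambda y$ and let $\lambda\uparrow1$ to get $\sum_iG(|y_i|)\le1$. Conversely, suppose $y\ne0$ satisfies this inequality. Strict monotonicity gives $\sum_ig(\lambda|y_i|)<1$ for every $\lambda\in(0,1)$. Hence $\lambda y\in\mathcal B$, and $y\in\mathcal B$ because the ball is closed. ∎
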